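\documentclass[DIV=14,letterpaper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\er}{\boldsymbol{\xi}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Parameter-independent convergence estimates for block preconditioned MINRES and GMRES applied to weak Galerkin Stokes systems with pinned pressure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textbf{Abstract.}
This paper studies MINRES and GMRES, with block diagonal and block triangular preconditioners based on the pressure mass matrix, for the lowest-order weak Galerkin discretization of Stokes flow with the pressure pinned on one element. The preconditioned systems have an eigenvalue that can be arbitrarily close to zero. Earlier estimates require the pinning term to be small, and their iteration counts grow logarithmically as this eigenvalue decreases. We remove both limitations for unrestarted iterations in exact arithmetic, without changing the system or the preconditioners.
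Let $\zeta<1$ be the Chebyshev convergence factor per step for the unpinned problem. For compatible data and an initial pressure that vanishes on the pinned element, the relative residual at step $k$ is $O(\zeta^{k/3})$. For all data and initial guesses and $k\ge4$, the residual is $O(\zeta^{k/2})$ and the error modulo constant pressures is $O(\zeta^{k/4})$, both relative to the initial error. The constants are independent of the viscosity, the pinning weight, and the mesh, which must be quasi-uniform if GMRES uses the Euclidean norm instead of the energy norm. In the energy norm, all three exponents are attained on explicit graded meshes of a triangle. When the pinned element is small relative to the domain, we also determine the worst-case residual on each mesh up to constants and a shift of three steps.

\section{Introduction}
\label{SEC:intro}

Let $\Omega\subset\mathbb{R}^d$ $(d=2,3)$ be a bounded, connected Lipschitz polygon or polyhedron. The velocity $\V{u}$ and pressure $p$ of a Stokes flow in $\Omega$ with viscosity $\mu>0$ and body force $\V{f}$ satisfy
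\begin{equation}
\begin{cases}
-\mu\Delta\V{u}+\nabla p=\V{f} & \text{in }\Omega,\\
\nabla\cdot\V{u}=0 & \text{in }\Omega,\\
\V{u}=\V{g} & \text{on }\partial\Omega,
\end{cases}
\label{stokes}
\end{equation}
where $\int_{\partial\Omega}\V{g}\cdot\V{n}=0$. These equations leave an additive constant in $p$ undetermined. A simple way to fix it in a computation is to \emph{pin} the pressure on one element $K_1$, by placing a weight $d_{11}>0$ in the corresponding diagonal entry of the saddle point matrix.

Huang and Wang \cite{HW1} analyzed the iterative solution of the pinned system for the lowest-order weak Galerkin (WG) method. They used the minimal residual method (MINRES) with a block diagonal preconditioner and the generalized minimal residual method (GMRES) with a block triangular one. With $\beta$ the inf-sup constant, put
\[
\rho=\frac{\sqrt d-\beta}{\sqrt d+\beta},\qquad
\zeta=\sqrt\rho\ \text{ for MINRES},\qquad \zeta=\rho\ \text{ for GMRES}.
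\]
For quasi-uniform meshes, their main estimates \cite[Propositions 3.1 and 4.1]{HW1} bound the residual $\V{r}_k$ by
\begin{equation}
\frac{\|\V{r}_k\|}{\|\V{r}_0\|}\lesssim\frac{|\Omega|}{\mu d_{11}}\,\zeta^k,
\qquad\text{provided that}\quad\frac{\mu d_{11}}{|K_1|}\ll\beta^2 .
\label{old}
\end{equation}
The hypothesis forces the prefactor to exceed $|\Omega|/|K_1|$. Hence no choice of $d_{11}$ makes the iteration count obtained from \eqref{old} independent of the mesh size $h$.

The same authors later obtained estimates independent of $\mu$ and $h$ by solving different systems: the singular system with a consistent right-hand side \cite{HW2}, or a system with a rank-one regularization whose direction stays uniformly away from being orthogonal to the constants \cite{HW3}. For pinning, the analysis in \cite[Section 5]{HW3} is again perturbative and retains the logarithm.

We show that the original pinned iteration converges at a parameter-independent rate. Let $\er_k$ be the error at step $k$ and $\|\er_k\|_*$ its norm modulo constant pressures. For all $\mu,d_{11}>0$ and $k\ge4$, Propositions~\ref{pro:minres} and~\ref{pro:gmres} give
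\begin{equation}
\|\V{r}_k\|\le C\zeta^{k/3}\|\V{r}_0\|,\qquad
\|\V{r}_k\|\le C\zeta^{k/2}\|\er_0\|,\qquad
\|\er_k\|_*\le C\zeta^{k/4}\|\er_0\| .
\label{new}
\end{equation}
The first estimate assumes compatible discrete boundary data and an initial pressure that vanishes on $K_1$. This is the case for the scheme and the zero initial guess of \cite{HW1}. The other two hold for all data and initial guesses. In the energy norm, $C$ depends only on $\beta$ and $d$, for any conforming simplicial mesh. For GMRES in the Euclidean norm it is uniform over quasi-uniform meshes of $\Omega$. The same propositions show that \eqref{old} holds without its hypothesis once $\mu d_{11}$ is replaced by $\min\{\mu d_{11},|K_1|\}$. Throughout, arithmetic is exact and GMRES is not restarted.

We also prove lower bounds. On each mesh with $|K_1|/|\Omega|$ small enough, Proposition~\ref{pro:two-sided} identifies the worst-case residual up to constants and a shift of three steps. Proposition~\ref{pro:sharp} shows that none of the exponents in \eqref{new} can be increased, using WG matrices on shape-regular graded meshes of a triangle.

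The effect of pinning on conditioning is well documented; see \cite{BL} for the Neumann problem and \cite{LAX} for the marker-and-cell Stokes scheme. It is also known that an eigenvalue near zero delays a Krylov method, and that the delay can be bounded by multiplying a Chebyshev polynomial by a linear factor \cite{AL,CIKM,Embree}. The resulting plateaus of MINRES are studied in \cite{HKMW} for Stokes--Darcy flow. We use this classical device too. The additional ingredient here is a link between the height and the length of the plateau. A compatible residual has a component of size only $O(|\lambda|^{1/2})$ along the eigenvector of the small eigenvalue $\lambda$. Ignoring $\lambda$ thus gives the bound $\zeta^k+|\lambda|^{1/2}$, and annihilating it gives $\zeta^k/|\lambda|$. The smaller of the two is $O(\zeta^{k/3})$, whatever the value of $\lambda$.

Section~\ref{SEC:formulation} sets up the pinned system and locates the eigenvalues of its Schur complement. Sections~\ref{SEC:minres} and~\ref{SEC:gmres} treat MINRES and GMRES, and the latter ends with an extension to inexact leading blocks. Section~\ref{SEC:lower} contains the lower bounds and the example, and Section~\ref{SEC:conclusions} concludes. Three general lemmas on nearly singular systems are proved in Appendix~\ref{SEC:appendix}.

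\section{Weak Galerkin discretization and the pinned system}
\label{SEC:formulation}

We use the discretization of \cite{HW1}. Let $\mathcal{T}_h=\{K_1,\dots,K_N\}$, $N\ge2$, be a conforming simplicial mesh of $\Omega$. A discrete pressure is constant on each element. A discrete velocity $\V{v}=\{\V{v}^\circ,\V{v}^\partial\}$ consists of one constant vector per element and one per facet. The weak gradient of each component $v$ belongs to $RT_0(K)=P_0(K)^d+\V{x}P_0(K)$ on each $K$. It and the weak divergence are given by
\begin{equation}
(\nabla_wv,\boldsymbol\phi)_K=(v^\partial,\boldsymbol\phi\cdot\V{n})_{\partial K}-(v^\circ,\nabla\cdot\boldsymbol\phi)_K
\quad\forall\boldsymbol\phi\in RT_0(K),
\qquad
\nabla_w\cdot\V{v}|_K=\frac1{|K|}\int_{\partial K}\V{v}^\partial\cdot\V{n}.
\label{weak}
\end{equation}
On the $n$-dimensional space of velocities that vanish on the boundary facets, define
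\[
\V{v}^TA\V{u}=\sum_K(\nabla_w\V{u},\nabla_w\V{v})_K,\qquad
\V{q}^TB\V{u}=\sum_K(\nabla_w\cdot\V{u},q)_K .
\]
The matrix $A$ is symmetric positive definite (SPD). Let $M=\diag(|K_1|,\dots,|K_N|)$ and $D=\diag(d_{11},0,\dots,0)$. The pinned system, scaled as in \cite{HW1}, is
\begin{equation}
\mathcal{A}\V{x}=\V{b},\qquad
\mathcal{A}=\begin{bmatrix}A&-B^T\\-B&-\mu D\end{bmatrix},\quad
\V{x}=\begin{bmatrix}\mu\V{u}_h\\\V{p}_h\end{bmatrix},\quad
\V{b}=\begin{bmatrix}\V{b}_1\\\mu\V{b}_2\end{bmatrix}.
\label{system}
\end{equation}
The form of $\V{b}_1$ plays no role below. The entry of $\V{b}_2$ for an element $K$ is the flux of the discrete boundary datum through $\partial K\cap\partial\Omega$. We call the data \emph{compatible} if $\V{1}^T\V{b}_2=0$, where $\V{1}=(1,\dots,1)^T$. This holds when $\V{g}$ is discretized by its facet averages, as in \cite{HW1}.

The following facts are known (cf.\ \cite{HW1,HW2}). We recall the argument to show that it needs no mesh regularity.

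\begin{lem}
\label{lem:G}
The null space of $G=M^{-1/2}BA^{-1}B^TM^{-1/2}$ is spanned by the unit vector $\V{v}_1=|\Omega|^{-1/2}M^{1/2}\V{1}$. The other eigenvalues lie in $[\beta^2,d]$, where $\beta>0$ is the inf-sup constant of the divergence on $\Omega$.
\end{lem}

\begin{proof}
Interior fluxes cancel, so $B^T\V{1}=\V{0}$. By \eqref{weak}, $\nabla_w\cdot\V{v}$ is the elementwise mean of the trace of $\nabla_w\V{v}$, which gives the upper bound $d$. If a discrete velocity consists of the element and facet averages of a function in $H_0^1(\Omega)^d$, then its weak gradient and weak divergence are $L^2$ projections of the gradient and divergence of that function. Hence the discrete inf-sup constant on mean-zero pressures is at least $\beta$.
\end{proof}

Denote the eigenvalues of $G$ by $0=\gamma_1<\gamma_2\le\dots\le\gamma_N$. From now on we fix $0<a<b$ with
\begin{equation}
a\le\gamma_2,\quad\gamma_N\le b,\qquad\text{and set}\qquad
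\rho=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}.
\label{ab}
\end{equation}
One may always take $a=\beta^2$ and $b=d$, and $\beta$ may be replaced by any positive lower bound for the discrete inf-sup constant. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $a$ and $b$, and $X\asymp Y$ means $cY\le X\le CY$. The Euclidean norm is written $|\cdot|$.

Let $\mathbb{P}_k^1$ be the set of real polynomials of degree at most $k$ that equal $1$ at the origin. The shifted and scaled Chebyshev polynomial $\chi_m\in\mathbb{P}_m^1$ for $[a,b]$ satisfies
\begin{equation}
\rho^m\le\max_{[a,b]}|\chi_m|\le2\rho^m,\qquad\max_{[0,b]}|\chi_m|=1 .
\label{cheb}
\end{equation}

The Schur complement of \eqref{system} is $S=\mu D+BA^{-1}B^T$. With $\V{e}=(1,0,\dots,0)^T$ we have
\begin{equation}
T:=M^{-1/2}SM^{-1/2}=G+\tau\V{e}\V{e}^T,\qquad
\tau=\frac{\mu d_{11}}{|K_1|},\qquad
\theta:=\V{e}^T\V{v}_1=\Big(\frac{|K_1|}{|\Omega|}\Big)^{1/2}.
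\label{T}
\end{equation}
Two combinations of $\tau$ and $\theta$ govern the convergence:
\begin{equation}
\sigma=\theta^2\min\{\tau,1\}=\frac{\min\{\mu d_{11},|K_1|\}}{|\Omega|},\qquad
\eta=\theta\min\{\tau,1\},\qquad
\eta^2\le\sigma\le\eta\le1 .
\label{sigma}
\end{equation}
Our proofs use only that $\tau>0$, $|\V{e}|=1$ and $\theta>0$. With $\tau$, $\V{e}$ and $\theta$ defined accordingly, they therefore cover all the rank-one regularizations of \cite{HW3}, preconditioned with $M$.

\begin{lem}
\label{lem:T}
For every $\tau>0$, the eigenvalues $\lambda_1\le\dots\le\lambda_N$ of $T$ satisfy $0<\lambda_1\le b$, $\lambda_2,\dots,\lambda_{N-1}\in[a,b]$, $\lambda_N\ge a$, and
\begin{equation}
\frac1{\theta^2}\Big(\frac1\tau+\frac{1-\theta^2}{b}\Big)\le\frac1{\lambda_1}\le\frac1{\theta^2}\Big(\frac1\tau+\frac1a\Big).
\label{lambda1}
\end{equation}
In particular, $\lambda_1\asymp\sigma$.
\end{lem}

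\begin{proof}
Interlacing for a rank-one update \cite[Section 4.3]{HJ} gives $\gamma_i\le\lambda_i\le\gamma_{i+1}$ for $i<N$ and $\lambda_N\ge\gamma_N$. The projector $\Theta=I-\theta^{-1}\V{e}\V{v}_1^T$ has norm $1/\theta$ and satisfies $\V{v}_1^T\Theta=0$ and $T\Theta^T=G$. Also $T\V{v}_1=\tau\theta\V{e}$. With $G^+$ the pseudoinverse of $G$, multiplication by $T$ now verifies that
\[
T^{-1}=\Theta^TG^+\Theta+\frac1{\tau\theta^2}\V{v}_1\V{v}_1^T .
\]
Taking norms gives the upper bound in \eqref{lambda1}. The lower bound follows from $1/\lambda_1\ge\V{v}_1^TT^{-1}\V{v}_1$, since $\Theta\V{v}_1\perp\V{v}_1$ and $|\Theta\V{v}_1|^2=(1-\theta^2)/\theta^2$. Consequently $\lambda_1\ge\sigma/(1+1/a)$, $\lambda_1\le\tau\theta^2$, and $\lambda_1\le b\min\{1,\theta^2/(1-\theta^2)\}\le2b\theta^2$.
\end{proof}

In \cite[Lemma 4.1]{HW1}, the number $\tau\theta^2=\mu d_{11}/|\Omega|$ is stated as a lower bound for $\lambda_1$. By \eqref{lambda1} it is in fact a strict upper bound. The discrepancy is a factor of at most $1+\tau/a$, so it is harmless under the hypothesis of \eqref{old}. For large $\tau$, however, $\lambda_1$ stays of order $|K_1|/|\Omega|$.

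We now fix the notation for the iterations. Given a preconditioner $\mathcal{P}$ and iterates $\V{x}_k$, put
\[
\cB=\mathcal{P}^{-1}\mathcal{A},\qquad\er_k=\V{x}-\V{x}_k,\qquad\V{r}_k=\cB\er_k=\mathcal{P}^{-1}(\V{b}-\mathcal{A}\V{x}_k).
\]
Both MINRES and GMRES produce $\V{r}_k=\varphi_k(\cB)\V{r}_0$, where $\varphi_k\in\mathbb{P}_k^1$ minimizes $\|\V{r}_k\|$ in an inner product norm $\|\cdot\|$. We assume $\V{r}_0\ne\V{0}$. The \emph{energy norm} is defined by $\|(\V{u},\V{p})\|^2=\|\V{u}\|_A^2+\|\V{p}\|_M^2$. For any norm in use, let
\[
\|(\V{u},\V{p})\|_*=\min_{t\in\mathbb{R}}\|(\V{u},\V{p}-t\V{1})\| .
\]
In the energy norm, $\|\er_k\|_*$ measures the weak gradient of the scaled velocity error together with the $L^2$ norm of the mean-free part of the pressure error.

Finally, let $\V{p}_0$ and $\V{r}_0^p$ be the pressure parts of $\V{x}_0$ and $\V{r}_0$. The relative incompatibility of the initial residual is
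\begin{equation}
\delta=\frac{|\V{v}_1^TM^{1/2}\V{r}_0^p|}{\|\V{r}_0\|}
=\frac{\mu\,|\V{1}^T(\V{b}_2+D\V{p}_0)|}{|\Omega|^{1/2}\,\|\V{r}_0\|}.
\label{delta}
\end{equation}
The second equality holds for every preconditioner in this paper, because $\V{1}^TB=0$. Thus \emph{$\delta=0$ when the data are compatible and $\V{p}_0$ vanishes on $K_1$}.

\section{Uniform convergence of MINRES with block diagonal preconditioning}
\label{SEC:minres}

Here $\mathcal{P}=\mathcal{P}_d=\diag(A,M)$ and $\|\cdot\|$ is the energy norm, which is the norm that preconditioned MINRES minimizes. Put $\tilde B=M^{-1/2}BA^{-1/2}$, $\hat{\V{e}}=(\V{0},\V{e})$ and $\hat{\V{v}}_1=(\V{0},\V{v}_1)$. Multiplication by $\mathcal{P}_d^{1/2}$ takes $\|\cdot\|$ to the Euclidean norm, constant pressures to multiples of $\hat{\V{v}}_1$, and $\cB$ to
\[
H=\mathcal{P}_d^{-1/2}\mathcal{A}\mathcal{P}_d^{-1/2}=H_0-\tau\hat{\V{e}}\hat{\V{e}}^T,\qquad
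H_0=\begin{bmatrix}I&-\tilde B^T\\-\tilde B&0\end{bmatrix}.
\]
The set $\{z\in\mathbb{R}:z^2-z\in[a,b]\}$ consists of two intervals, $E_-\subset(-\infty,0)$ and $E_+\subset(1,\infty)$.

\begin{lem}
\label{lem:H}
For every $\tau>0$, the eigenvalues $\nu_1\le\dots\le\nu_{n+N}$ of $H$ satisfy
\[
\nu_1\le\max E_-,\qquad\min E_-\le\nu_N<0,\qquad1\le\nu_{n+2}\le\max E_+ ,
\]
and all the others lie in $E_-\cup\{1\}\cup E_+$. Moreover, $\lambda_1/(1+b)\le|\nu_N|\le\lambda_1$, so that $|\nu_N|\asymp\sigma$.
\end{lem}

\begin{proof}
Since $\tilde B\tilde B^T=G$, the singular value decomposition of $\tilde B$ gives the eigenvalues $\nu_i^0$ of $H_0$. In increasing order they are the $N-1$ negative roots of $z^2-z=\gamma_i$ $(i\ge2)$, a simple zero with eigenvector $\hat{\V{v}}_1$, the value $1$ repeated $n-N+1$ times, and the $N-1$ positive roots. Rank-one interlacing gives $\nu_1\le\nu_1^0$ and $\nu_{i-1}^0\le\nu_i\le\nu_i^0$ for $i\ge2$. The leading block of $H$ is the identity of order $n$, so Cauchy interlacing gives $\nu_{N+1}\ge1$. This proves all the inclusions except $\nu_N\neq0$.

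For $t\ge0$, the matrix $H+tI$ is congruent to
\[
\diag\big((1+t)I,\ tI-\tau\V{e}\V{e}^T-(1+t)^{-1}G\big).
\]
Hence $\nu_N<-t$ if and only if the smallest eigenvalue of $(1+t)^{-1}G+\tau\V{e}\V{e}^T$ exceeds $t$. That eigenvalue lies in $[\lambda_1/(1+t),\lambda_1]$. The condition therefore fails for $t=\lambda_1$. It holds for $t<\lambda_1/(1+b)$, because then $t<b$ and $t(1+t)<\lambda_1$.
\end{proof}

\begin{pro}
\label{pro:minres}
Let MINRES be applied to \eqref{system} with the preconditioner $\mathcal{P}_d$, and let $\zeta=\sqrt\rho$. There is a constant $C$, depending only on $a$ and $b$, such that for all $\mu,d_{11}>0$, all right-hand sides and initial guesses, and all $k\ge4$,
\begin{align}
\|\V{r}_k\|&\le C\Big(\zeta^k+\min\Big\{\eta+\delta,\ \frac{\zeta^k}{\sigma}\Big\}\Big)\|\V{r}_0\|,
\label{E1}\\
\|\V{r}_k\|&\le C\,(1+\delta^2/\sigma)^{1/3}\,\zeta^{k/3}\,\|\V{r}_0\|,
\label{E2}\\
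\|\V{r}_k\|&\le C\,\zeta^{k/2}\,\|\er_0\|,
\label{E3}\\
\|\er_k\|_*&\le C\,\zeta^{k/4}\,\|\er_0\|.
\label{E4}
\end{align}
In particular, $\|\V{r}_k\|\le C\rho^{k/6}\|\V{r}_0\|$ when $\delta=0$.
\end{pro}

\begin{proof}
We verify hypotheses (H1)--(H3) of Lemma~\ref{lem:upper} in the coordinates in which $\cB=H$. Take $\lambda=\nu_N$, a unit eigenvector $\V{w}$ for $\lambda$, and $\Pi=\V{w}\V{w}^T$. By Lemma~\ref{lem:H}, $|\lambda|\asymp\sigma$ and all other eigenvalues have modulus at least $c$. This gives (H1).

For $k\ge3$ let $m=\lfloor(k-3)/2\rfloor$ and
\[
\psi_k(z)=(1-z)\Big(1-\frac z{\nu_1}\Big)\Big(1-\frac z{\nu_{n+2}}\Big)\chi_m(z^2-z)\in\mathbb{P}_k^1 .
\]
The variable $z^2-z$ exploits the symmetry of the unpinned spectrum; cf.\ \cite{FRSW}. The three linear factors are bounded by $C$ on $[\min E_-,\max E_+]$, and $\lambda^2-\lambda\in[0,b]$. By \eqref{cheb} and Lemma~\ref{lem:H}, $|\psi_k(\lambda)|\le C$ and $\nu_i^2|\psi_k(\nu_i)|\le C\rho^m\le C\zeta^k$ for $i\ne N$. This is (H2).

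Let $s$ be the sine of the angle between $\V{w}$ and $\hat{\V{v}}_1$. Lemma~\ref{lem:vector} gives $s\le C\sigma/\theta=C\eta$. The distance from $\V{w}$ to the multiples of $\hat{\V{v}}_1$ is $s$, and $|\V{w}^T\V{y}|\le|\hat{\V{v}}_1^T\V{y}|+s|\V{y}|$ for every $\V{y}$. Together with \eqref{delta}, this is (H3).
\end{proof}

\section{Uniform convergence of GMRES with block triangular preconditioning}
\label{SEC:gmres}

We now take the block triangular preconditioner of \cite{HW1}. With $F=A^{-1}B^T$,
\begin{equation}
\mathcal{P}=\mathcal{P}_t=\begin{bmatrix}A&0\\-B&-M\end{bmatrix},\qquad
\cB=\begin{bmatrix}I&-F\\0&M^{-1}S\end{bmatrix}.
\label{Pt}
\end{equation}
GMRES may use any inner product norm of the form
\begin{equation}
\|(\V{u},\V{p})\|^2=\|\V{u}\|_U^2+\|\V{p}\|_Y^2,\qquad
\|\V{u}\|_U\le\kappa\|\V{u}\|_A,\qquad
\kappa^{-1}\|\V{p}\|_M\le\|\V{p}\|_Y\le\kappa\|\V{p}\|_M .
\label{norm}
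\end{equation}
In statements about GMRES the constants may also depend on $\kappa$. The energy norm has $\kappa=1$. The Euclidean norm used in \cite{HW1}, multiplied by the immaterial factor $\lambda_{\max}(M)^{1/2}$, has
\[
\kappa^2=\max\Big\{\frac{\lambda_{\max}(M)}{\lambda_{\min}(A)},\ \frac{\lambda_{\max}(M)}{\lambda_{\min}(M)}\Big\},
\]
which is bounded on quasi-uniform meshes (cf.\ \cite[Section 4]{HW1}). Note that
\begin{equation}
F\V{1}=\V{0},\qquad\|F\V{p}\|_U\le\kappa\|F\V{p}\|_A\le\kappa\sqrt b\,\|\V{p}\|_M .
\label{F}
\end{equation}

Let $\V{w}$ be a unit eigenvector of $T$ for $\lambda_1$, and let $\Pi_p=M^{-1/2}\V{w}\V{w}^TM^{1/2}$. If $\lambda_1\le1/2$, define
\[
\Pi=\begin{bmatrix}0&(1-\lambda_1)^{-1}F\Pi_p\\0&\Pi_p\end{bmatrix},\qquad\mathcal{I}=\{2,\dots,N\}.
\]
If $\lambda_1>1/2$, no eigenvalue is small, and we define $\Pi=0$, $\mathcal{I}=\{1,\dots,N\}$. The next lemma uses the factor $I-\cB$ to pass to the Schur complement, an idea taken from \cite[Lemma A.1]{HW1}.

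\begin{lem}
\label{lem:B}
The matrix $\Pi$ is a projector of rank at most one, with $\cB\Pi=\Pi\cB=\lambda_1\Pi$ and $\|\Pi\|\le C$. If $g$ is a polynomial or $g(z)=1/z$, then
\begin{equation}
\|(I-\cB)g(\cB)(I-\Pi)\|\le C\max_{i\in\mathcal{I}}\,(1+\lambda_i)|g(\lambda_i)| .
\label{calculus}
\end{equation}
\end{lem}

\begin{proof}
The first assertions follow from block multiplication and \eqref{F}. The first block column of $I-\cB$ is zero, and the second block row of $g(\cB)$ is $[\,0\ \ g(M^{-1}S)\,]$. For $\lambda_1\le1/2$ we thus have
\[
(I-\cB)g(\cB)(I-\Pi)\begin{bmatrix}\V{u}\\\V{p}\end{bmatrix}
=\begin{bmatrix}FM^{-1/2}\V{y}\\M^{-1/2}(I-T)\V{y}\end{bmatrix},\qquad
\V{y}=g(T)(I-\V{w}\V{w}^T)M^{1/2}\V{p}.
\]
For $\lambda_1>1/2$ the same holds without the factor $I-\V{w}\V{w}^T$. Since $T$ is symmetric, \eqref{norm} and \eqref{F} give \eqref{calculus}.
\end{proof}

\begin{pro}
\label{pro:gmres}
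Let GMRES be applied to \eqref{system} with the preconditioner $\mathcal{P}_t$, in a norm satisfying \eqref{norm}. Then \eqref{E1}--\eqref{E4} hold with $\zeta=\rho$ for all $\mu,d_{11}>0$, all right-hand sides and initial guesses, and all $k\ge4$. The constant depends only on $a$, $b$ and $\kappa$. In particular, $\|\V{r}_k\|\le C\rho^{k/3}\|\V{r}_0\|$ when $\delta=0$.
\end{pro}

\begin{proof}
We apply Lemma~\ref{lem:upper} with $\lambda=\lambda_1\asymp\sigma$. Hypothesis (H1) follows from Lemma~\ref{lem:B} with $g(z)=1/z$ and the identity $\cB^{-1}=I+(I-\cB)\cB^{-1}$.

For (H2) take
\[
\psi_k(z)=(1-z)\Big(1-\frac z{\lambda_N}\Big)\chi_{k-3}(z),
\]
multiplied by $1-z/\lambda_1$ if $\lambda_1>1/2$. Then $|\psi_k(\lambda_1)|\le1$. Apply \eqref{calculus} to $g(z)=z^2\psi_k(z)/(1-z)$. Only $\lambda_2,\dots,\lambda_{N-1}\in[a,b]$ contribute to the maximum, so $\|\cB^2\psi_k(\cB)(I-\Pi)\|\le C\rho^k$.

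Hypothesis (H3) is trivial if $\Pi=0$. Otherwise, let $s$ be the sine of the angle between $\V{w}$ and $\V{v}_1$. Lemma~\ref{lem:vector} gives $s\le C\eta$, and so
\[
\|\Pi\V{r}_0\|\le C|\V{w}^TM^{1/2}\V{r}_0^p|\le C\big(\delta\|\V{r}_0\|+s\|\V{r}_0^p\|_M\big)\le C(\delta+\eta)\|\V{r}_0\| .
\]
The range of $\Pi$ is spanned by $((1-\lambda_1)^{-1}F\V{p},\V{p})$ with $\V{p}=M^{-1/2}\V{w}$. This vector has norm at least $1/\kappa$. Since $\V{p}$ is at distance $s$ from the constants in $\|\cdot\|_M$, \eqref{F} shows that its seminorm $\|\cdot\|_*$ is at most $Cs$.
\end{proof}

Propositions~\ref{pro:minres} and~\ref{pro:gmres} have the following consequences.
\begin{itemize}
\item Estimate \eqref{E1} implies $\|\V{r}_k\|\le C\sigma^{-1}\zeta^k\|\V{r}_0\|$. For $\tau\le1$ this is \eqref{old}, up to the constant. It also covers large $\tau$, such as the case $\mu=d_{11}=1$ in the experiments of \cite{HW1}.
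\item If $\delta=0$, the relative residual is at most $tol$ once $k\ge4$ and $k\ge3\log(C/tol)/\log(1/\zeta)$. To leading order, this is three times the Chebyshev count for the consistent singular system.
\item If $\delta=0$ and $\mu d_{11}\le c\cdot tol\cdot(|K_1||\Omega|)^{1/2}$, then $\eta\le c\cdot tol$. For small $c$, \eqref{E1} then removes the factor three from this count.
\item Estimate \eqref{E2} stays uniform as long as $\delta^2/\sigma$ is bounded. For $\V{x}_0=\V{0}$, $\mu\le1$ and $d_{11}\ge|K_1|$, we have $\delta^2/\sigma\le(\V{1}^T\V{b}_2)^2/(|K_1|\,\|\V{r}_0\|^2)$. On quasi-uniform meshes, the quadrature error $\V{1}^T\V{b}_2=O(h^2)$ discussed in \cite{HW3} is therefore admissible, provided $\|\V{r}_0\|$ is bounded below.
\end{itemize}

In practice $A^{-1}$ is often replaced by an approximation such as a multigrid cycle. Uniform convergence persists, with a different factor $\zeta$. For GMRES we assume the scaling of Bramble and Pasciak \cite{BP}.

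\begin{pro}
\label{pro:inexact}
Replace $A$ in $\mathcal{P}_d$ and $\mathcal{P}_t$ by an SPD matrix $\hat A$ with $\alpha_0A\le\hat A\le\alpha_1A$, $\alpha_0>0$. For MINRES, use the norm induced by $\diag(\hat A,M)$. For GMRES, use the energy norm and assume $\alpha_1<1$. Then \eqref{E1}--\eqref{E4} hold for $k\ge4$, with $C$ and $\zeta\in(0,1)$ depending only on $a,b,\alpha_0,\alpha_1$.
\end{pro}

\begin{proof}
In this proof the constants may depend on $\alpha_0$ and $\alpha_1$. Let $W=\diag(\hat A,M)$ for MINRES and $W=\diag(A-\hat A,M)$ for GMRES. The norm induced by $W$ is equivalent to the energy norm. For MINRES, $W\cB=\mathcal{A}$. For GMRES, a direct calculation gives
\begin{equation}
(\V{v},\V{q})^TW\cB\,(\V{u},\V{p})=(A\V{v}-B^T\V{q})^T(\hat A^{-1}-A^{-1})(A\V{u}-B^T\V{p})+\V{q}^TS\V{p}.
\label{BP}
\end{equation}
In both cases, therefore, $\hat H=W^{1/2}\cB W^{-1/2}$ is symmetric. It has the form $\hat H_0\mp\tau\hat{\V{e}}\hat{\V{e}}^T$ with $\hat H_0\hat{\V{v}}_1=\V{0}$.

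For MINRES, Ostrowski's theorem on congruences \cite[Section 4.5]{HJ} shows that the ordered eigenvalues of $\hat H$ and $\hat H_0$ are those of $H$ and $H_0$ multiplied by factors in $[c,C]$. For GMRES, the quadratic form \eqref{BP} is equivalent to $\|\V{u}-F\V{p}\|_A^2+\V{p}^TS\V{p}$, and that of $W$ is equivalent to $\|\V{u}-F\V{p}\|_A^2+\|\V{p}\|_M^2$. The min-max principle then gives the same comparison with $\diag(I,T)$ and $\diag(I,G)$.

Thus zero is a simple eigenvalue of $\hat H_0$, and the others have modulus in $[c,C]$. The matrix $\hat H$ has one eigenvalue $\lambda$ with $|\lambda|\asymp\sigma$ and one eigenvalue $z_*$ with $|z_*|\ge c$. The rest have modulus in $[c,C_1]$, where the constant $C_1$ is also chosen to exceed $|\lambda|$. Let $\Pi$ be the $W$-orthogonal projector onto an eigenvector of $\cB$ for $\lambda$, and let
\[
\psi_k(z)=(1-z/z_*)\,(1-z^2/C_1^2)^{\lfloor(k-1)/2\rfloor}.
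\]
Then (H1) and (H2) hold in the $W$-norm with $\zeta=(1-c^2/C_1^2)^{1/2}$. Hypothesis (H3) follows from Lemma~\ref{lem:vector} as in Proposition~\ref{pro:minres}. All three persist in an equivalent norm, so Lemma~\ref{lem:upper} applies.
\end{proof}

\section{Lower bounds and an extremal example}
\label{SEC:lower}

We return to $\mathcal{P}_d$ and $\mathcal{P}_t$ and treat both methods at once. In this section the symbols $(H,\lambda,z_*,\V{v}_1,\zeta)$ stand for
\[
(H,\nu_N,\nu_1,\hat{\V{v}}_1,\sqrt\rho)\ \text{ for MINRES},\qquad
(T,\lambda_1,\lambda_N,\V{v}_1,\rho)\ \text{ for GMRES}.
\]
As before, $\V{w}$ is a unit eigenvector for $\lambda$ and $s$ is the sine of its angle with $\V{v}_1$. Let $\Sigma$ be the spectrum of $H$ on $\V{w}^\perp$, and let
\begin{equation}
\varepsilon_k=\min_{\varphi\in\mathbb{P}_k^1}\max_{z\in\Sigma}|\varphi(z)| .
\label{eps}
\end{equation}
The polynomials in the proofs of Propositions~\ref{pro:minres} and~\ref{pro:gmres} show that $\varepsilon_k\le C\zeta^k$.

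There is an $a'>0$, depending only on $a$, such that $|z|\ge a'$ on $\Sigma$. Since $|\lambda|\le C\theta^2$ and $s\le C\theta$, we can fix $\theta_0\in(0,1/2]$, depending only on $a$ and $b$, such that $\theta\le\theta_0$ implies
\begin{equation}
|\lambda|\le\tfrac12,\qquad\frac{|\lambda|}{a'}\le\min\{\tfrac12,\,1-\sqrt\zeta\},\qquad s\le\tfrac12,\qquad s\asymp\eta .
\label{small}
\end{equation}
The last relation follows from the two bounds in Lemma~\ref{lem:vector}.

For a vector $\V{y}$ on which $H$ acts, put $\iota\V{y}=\mathcal{P}_d^{-1/2}\V{y}$ for MINRES and $\iota\V{y}=(\V{0},M^{-1/2}\V{y})$ for GMRES. For any right-hand side, some initial guess gives $\V{r}_0=\iota\V{y}$. With $\V{y}_k=\varphi_k(H)\V{y}$ we then have
\begin{equation}
\begin{gathered}
\|\V{r}_0\|\asymp|\V{y}|,\qquad\delta\le C\frac{|\V{v}_1^T\V{y}|}{|\V{y}|},\qquad\|\er_0\|\le C|H^{-1}\V{y}|,\\
\|\V{r}_k\|\ge c|\V{y}_k|,\qquad\|\er_k\|\ge c|H^{-1}\V{y}_k|,\qquad\|\er_k\|_*\ge c\dist(H^{-1}\V{y}_k,\mathbb{R}\V{v}_1).
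\end{gathered}
\label{transfer}
\end{equation}
For MINRES this is a change of coordinates. For GMRES it follows from \eqref{Pt}--\eqref{F}, and the lower bounds come from the pressure parts alone.

\subsection{The worst-case residual on a given mesh}

For $0\le\bar\delta\le1$, let $R_k(\bar\delta)$ be the supremum of $\|\V{r}_k\|/\|\V{r}_0\|$ over initial guesses with $\delta\le\bar\delta$. For compatible data, $R_k(0)$ is the worst case over initial guesses whose pressure vanishes on $K_1$.

\begin{pro}
\label{pro:two-sided}
Assume $|K_1|/|\Omega|\le\theta_0^2$. For both methods, all $\mu,d_{11}>0$, all $\bar\delta\in[0,1]$ and all $k\ge1$,
\[
R_k(\bar\delta)\ge c\,\Phi_k,\qquad R_{k+3}(\bar\delta)\le C\,\Phi_k,\qquad\text{where}\quad
\Phi_k=\varepsilon_k+\min\Big\{\eta+\bar\delta,\ \frac{\varepsilon_k}\sigma\Big\}.
\]
\end{pro}

\begin{proof}
We first note that
\begin{equation}
k\sigma>1\quad\Longrightarrow\quad\frac{\varepsilon_k}\sigma\le Ck^2\zeta^k\sigma\le C\zeta^{k/2}\eta .
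\label{largek}
\end{equation}

For the upper bound, write a minimizer in \eqref{eps} as $\varphi(z)=\prod_{j=1}^k(1-t_jz)$ with $t_j\in\mathbb{C}$. Replace each $t_j$ by the nearest point of $[-1/a',1/a']$. This does not increase $|1-t_jz|=|z|\,|z^{-1}-t_j|$ for $z\in\Sigma$. We may therefore assume $|\varphi(\lambda)|\le(1+|\lambda|/a')^k$. The polynomial $\psi=(1-z)(1-z/z_*)\varphi$ satisfies $\|\cB^2\psi(\cB)(I-\Pi)\|\le C\varepsilon_k$, by Lemma~\ref{lem:H} for MINRES and by Lemmas~\ref{lem:T} and~\ref{lem:B} for GMRES. So \eqref{basic} in the appendix gives $R_{k+3}(\bar\delta)\le C\varepsilon_k/\sigma$. By \eqref{largek} this suffices when $k\sigma>1$. When $k\sigma\le1$ we have $|\psi(\lambda)|\le C$, and \eqref{basic} also gives $R_{k+3}(\bar\delta)\le C(\varepsilon_k+\eta+\bar\delta)$.

For the lower bound we may assume $\varepsilon_k>0$ and $\V{v}_1^T\V{w}>0$. Take $\V{y}$ from Lemma~\ref{lem:lower} and set
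\[
\V{r}_0=\iota(\V{y}-\omega\V{w}),\qquad\omega=\frac{\V{v}_1^T\V{y}}{\V{v}_1^T\V{w}}+c_1\bar\delta .
\]
Then $1\le|\V{y}-\omega\V{w}|\le C$ and $|\V{v}_1^T(\V{y}-\omega\V{w})|\le c_1\bar\delta$. By \eqref{transfer}, $\delta\le\bar\delta$ if the constant $c_1>0$ is small enough. Also $\omega\ge s+c_1\bar\delta\ge c(\eta+\bar\delta)$. Since $\V{y}\perp\V{w}$,
\[
R_k(\bar\delta)\ge c\max\{|\varphi_k(H)\V{y}|,\ \omega|\varphi_k(\lambda)|\}.
\]
The first inequality in \eqref{lagrange} gives $R_k(\bar\delta)\ge c\varepsilon_k$. In the second, one of the two terms is at least $1/2$, so
\[
R_k(\bar\delta)\ge c\min\Big\{(\eta+\bar\delta)\Big(1-\frac{|\lambda|}{a'}\Big)^{k+1},\ \frac{\varepsilon_k}\sigma\Big\}.
\]
If $k\sigma\le1$, the power is at least $c$. If $k\sigma>1$, it is at least $\zeta^{(k+1)/2}$ by \eqref{small}, and \eqref{largek} shows that the minimum is at least $c\varepsilon_k/\sigma$.
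\end{proof}

Thus the worst-case residual follows $\varepsilon_k$ down to the level $\eta+\bar\delta$. It stays there until $\varepsilon_k$ has decreased by a further factor $\sigma$, and then follows $\varepsilon_k/\sigma$. For fixed $\bar\delta>0$, a delay depending on $\sigma$ occurs at a fixed level. For $\bar\delta=0$, it affects only tolerances of order $\eta\le\sqrt\sigma$ or smaller.

\subsection{A two-dimensional example}

Fix $0<\rho<1$. Starting from $X_0=(0,0)$, define a staircase by $X_j=X_{j-1}+(\rho^j,0)$ for odd $j$ and $X_j=X_{j-1}+(0,\rho^j)$ for even $j$. Its limit is $X_\infty=(\rho,\rho^2)/(1-\rho^2)$, and $X_{j+2}-X_\infty=\rho^2(X_j-X_\infty)$. The points therefore lie alternately on two sides of the triangle $\Omega=X_0X_1X_\infty$. For $N\ge4$, the edges $e_j=X_jX_{j+1}$, $1\le j<N$, cut $\Omega$ into the triangles
\[
\Delta_j=X_{j-1}X_jX_{j+1}\quad(1\le j<N),\qquad\Delta_N=X_{N-1}X_NX_\infty .
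\]
Their areas are $m_j=\rho^{2j+1}/2$ for $j<N$ and $m_N=\rho^{2N+1}/(2(1-\rho^2))$. The first $N-1$ are similar right triangles and the last is similar to $\Omega$, so these meshes form a shape-regular family. Any $\Delta_j$ may serve as the pinned element $K_1$.

\begin{lem}
\label{lem:example}
These meshes satisfy \eqref{ab} with
\[
a=\frac{(1-\rho)^2}{1+\rho^2},\qquad b=\frac{(1+\rho)^2}{1+\rho^2},
\]
and the factor defined in \eqref{ab} is the given $\rho$. For each $k$ there is an $N_k$ such that $\varepsilon_k\ge\zeta^{k+1}/2$ for $N\ge N_k$, for every pinned element and every $\tau>0$.
\end{lem}

\begin{proof}
We evaluate $\V{q}^TBA^{-1}B^T\V{q}=\max_{\V{v}}(2\V{q}^TB\V{v}-\V{v}^TA\V{v})$. The space $RT_0(K)$ is the orthogonal sum of the constant vectors and the multiples of $\V{x}-\V{x}_K$, where $\V{x}_K$ is the barycenter. By \eqref{weak}, the constant part of $\nabla_w\V{v}$ is $|K|^{-1}\sum_{e\subset\partial K}|e|\V{v}_e^\partial\V{n}_e^T$. The other part vanishes for a suitable choice of $\V{v}^\circ$, on which $B\V{v}$ does not depend. Each element has either one interior edge or two perpendicular ones, so no cross terms occur. With $\V{n}_j$ the unit normal to $e_j$ pointing into $\Delta_{j+1}$,
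\begin{align*}
\V{q}^TBA^{-1}B^T\V{q}
&=\sum_{j=1}^{N-1}\max_{\V{v}_j^\partial}\Big[2|e_j|(\V{v}_j^\partial\cdot\V{n}_j)(q_j-q_{j+1})-|e_j|^2|\V{v}_j^\partial|^2\Big(\frac1{m_j}+\frac1{m_{j+1}}\Big)\Big]\\
&=\sum_{j=1}^{N-1}\frac{m_jm_{j+1}}{m_j+m_{j+1}}(q_j-q_{j+1})^2 .
\end{align*}
Put $g_j=m_{j+1}/(m_j+m_{j+1})$, so that $g_j=\rho^2/(1+\rho^2)$ for $j\le N-2$ and $g_{N-1}=\rho^2$. Then $G=Z^TZ$, where row $j$ of the $(N-1)\times N$ matrix $Z$ has the entries $\sqrt{g_j}$ and $-\sqrt{1-g_j}$ in columns $j$ and $j+1$.

The nonzero eigenvalues of $G$ are those of $ZZ^T=I-J$. Here $J$ is symmetric and tridiagonal, with zero diagonal and $J_{j,j+1}=\sqrt{(1-g_j)g_{j+1}}$. These entries equal $\alpha=\rho/(1+\rho^2)$, except that the last is $\alpha\sqrt{1+\rho^2}\le\sqrt2\,\alpha$. The positive vector $\V{t}=(1,\dots,1,1/\sqrt2)^T$ satisfies $J\V{t}\le2\alpha\V{t}$ entrywise. As $J$ is nonnegative, its spectral radius is at most $2\alpha$. This proves \eqref{ab}, because $a=1-2\alpha$ and $b=1+2\alpha$.

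Let $E=[a,b]$ for GMRES and $E=E_-\cup E_+$ for MINRES. The leading submatrix of $J$ of order $N-2$ has the eigenvalues $2\alpha\cos(i\pi/(N-1))$, $1\le i\le N-2$. By Cauchy interlacing, the $\gamma_i$ become dense in $[a,b]$ as $N\to\infty$. By the rank-one interlacing used in Lemmas~\ref{lem:T} and~\ref{lem:H}, $\Sigma\cap E$ then becomes dense in $E$, uniformly in $\tau$ and in the pinned element. For fixed $k$ and large $N$, Markov's inequality on each interval of $E$ gives $\max_\Sigma|\varphi|\ge\frac12\max_E|\varphi|$ for all $\varphi\in\mathbb{P}_k^1$.

For GMRES, $\max_E|\varphi|\ge\rho^k$ by the optimality of $\chi_k$ and \eqref{cheb}. For MINRES, let $m=\lceil k/2\rceil$. The polynomial $\chi_m(z^2-z)$ equioscillates at $m+1$ points of each of $E_-$ and $E_+$, with amplitude at least $\rho^m$. If $\max_E|\varphi|<\rho^m$, then $\chi_m(z^2-z)-\varphi(z)$ would be a nonzero polynomial of degree at most $2m$ with $2m$ zeros in $E$ and another at the origin. This is impossible, so $\max_E|\varphi|\ge\rho^m\ge\zeta^{k+1}$.
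\end{proof}

\begin{pro}
\label{pro:sharp}
Fix $0<\rho<1$, and consider MINRES $(\zeta=\sqrt\rho)$ or GMRES $(\zeta=\rho)$ in the energy norm on the above meshes, with $\mu d_{11}=|K_1|$. There is a $c>0$, depending only on $\rho$, such that the following hold for every sufficiently large $k$.
\begin{itemize}
\item[(i)] For some mesh, pinned element, and initial guess with $\delta=0$,
\[
\|\V{r}_k\|\ge c\,\zeta^{k/3}\|\V{r}_0\| .
\]
\item[(ii)] For some mesh, pinned element, and initial guess,
\[
\|\V{r}_k\|\ge c\,\zeta^{k/2}\|\er_0\|,\qquad\|\er_k\|_*\ge c\,\zeta^{k/4}\|\er_0\|,\qquad\|\er_k\|\ge c\,\|\er_0\| .
\]
\end{itemize}
\end{pro}

\begin{proof}
If $K_1=\Delta_j$ with $j<N$, then $\sigma=\eta^2=\theta^2=(1-\rho^2)\rho^{2j-2}$, independently of $N$. For any small $t>0$ we can thus choose $j$ with $\rho^2t\le\sigma\le t$, and then $N>j$ with $\varepsilon_k\ge\zeta^{k+1}/2$. In both parts below, $\theta\le\theta_0$ and $k\sigma\le1$ when $k$ is large.

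For (i), take $t=\zeta^{2k/3}$. Proposition~\ref{pro:two-sided} gives $R_k(0)\ge c\min\{\sqrt\sigma,\zeta^k/\sigma\}\ge c\zeta^{k/3}$.

For (ii), take $t=c_1\zeta^{k/2}$, with $c_1>0$ to be chosen. Let $\V{r}_0=\iota(\V{y}+\lambda\V{w})$, with $\V{y}$ from Lemma~\ref{lem:lower}. By \eqref{transfer}, $\|\er_0\|\le C|H^{-1}\V{y}+\V{w}|\le C$. Hence \eqref{E3} gives
\[
|\varphi_k(H)\V{y}|\le C\|\V{r}_k\|\le C\zeta^{k/2}.
\]
Inserting this in \eqref{lagrange} yields $1\le C|\varphi_k(\lambda)|+Cc_1$, with $C$ independent of $c_1$. Fix $c_1$ so small that $|\varphi_k(\lambda)|\ge c$. Then \eqref{transfer} gives $\|\V{r}_k\|\ge c|\lambda|\ge c\zeta^{k/2}$. Moreover,
\[
H^{-1}\varphi_k(H)(\V{y}+\lambda\V{w})=\varphi_k(\lambda)\V{w}+H^{-1}\varphi_k(H)\V{y},
\]
and the last term is orthogonal to $\V{w}$ and has norm at most $C\zeta^{k/2}$. Therefore $\|\er_k\|\ge c$ and $\|\er_k\|_*\ge cs-C\zeta^{k/2}$. Since $s\asymp\eta\asymp\zeta^{k/4}$, the result follows for large $k$.
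\end{proof}

So the exponents in \eqref{E2}--\eqref{E4} are the best possible for every $\rho$, and the seminorm in \eqref{E4} cannot be replaced by the norm. The exponents also cannot be increased in the form \eqref{new}, where $b=d$ and $\beta$ is a lower bound for the discrete inf-sup constant. Indeed, if $\rho'$ is the factor obtained in the example from $\beta^2=a$ and $b=2$, then $\log\rho'/\log\rho\to1$ as $\rho\to1$.

The extremal meshes are graded. We do not claim that the exponents are attained on quasi-uniform meshes of a fixed domain. For those, Proposition~\ref{pro:two-sided} describes the worst-case residual in terms of $\varepsilon_k$.

\section{Conclusions}
\label{SEC:conclusions}

Pinning the pressure creates an eigenvalue of size $\sigma=\min\{\mu d_{11},|K_1|\}/|\Omega|$, whose eigenvector is within $O(\sqrt\sigma)$ of a constant pressure. Using both facts, we have proved that block preconditioned MINRES and GMRES converge uniformly in the viscosity, the pinning weight and the mesh, in the norms specified above. This applies to the relative residual when the initial residual is compatible, and to the velocity and mean-free pressure errors for all data. The exponents $1/3$, $1/2$ and $1/4$ in these estimates are optimal over the class of meshes considered.

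The additive constant in the pressure does not converge uniformly. For compatible data it can be discarded, since any normalization can be imposed afterwards. Restarted GMRES and rounding errors are not covered by the analysis.

\appendix

\section{Minimal residual methods for systems with one small eigenvalue}
\label{SEC:appendix}

The lemmas in this appendix do not use the Stokes structure. The first measures how far a rank-one term moves a null vector.

\begin{lem}
\label{lem:vector}
Let $H_0$ be symmetric, with null space spanned by the unit vector $\V{v}_1$ and all other eigenvalues of modulus in $[a',b']$, $a'>0$. Let $|\V{e}|=1$, $\theta=\V{e}^T\V{v}_1>0$ and $t\in\mathbb{R}$. If $(H_0+t\V{e}\V{e}^T)\V{w}=\lambda\V{w}$ and $|\V{w}|=1$, then the sine $s$ of the angle between $\V{w}$ and $\V{v}_1$ satisfies
\[
\frac{|\lambda|}\theta\,\frac{\sqrt{(1-s^2)(1-\theta^2)}}{b'+|\lambda|}\le s\le\frac{2|\lambda|}{a'\theta}.
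\]
\end{lem}

\begin{proof}
Write $\V{w}=\alpha\V{v}_1+\V{z}$ with $\V{z}\perp\V{v}_1$, so that $|\V{z}|=s$ and $\alpha^2=1-s^2$. Multiplying the eigenvalue equation by $\V{v}_1^T$ gives $t\theta\,\V{e}^T\V{w}=\lambda\alpha$. Hence
\[
H_0\V{z}=\lambda\V{w}-\frac{\lambda\alpha}\theta\V{e}=\lambda\V{z}-\frac{\lambda\alpha}\theta(\V{e}-\theta\V{v}_1).
\]
The first form gives $a's\le2|\lambda|/\theta$. The second gives $|\lambda\alpha|\sqrt{1-\theta^2}/\theta\le(b'+|\lambda|)s$.
\end{proof}

In the next lemma, $\cB$ is any real nonsingular matrix, $\|\cdot\|$ is an inner product norm, and $\|\cdot\|_*\le\|\cdot\|$ is a seminorm. The residuals $\V{r}_k=\varphi_k(\cB)\V{r}_0$ have minimal norm over $\varphi_k\in\mathbb{P}_k^1$, and $\er_k=\cB^{-1}\V{r}_k$.

\begin{lem}
\label{lem:upper}
Let $0<\zeta<1$, $0<\eta\le\sqrt\sigma\le1$, $\delta\ge0$ and $L\ge1$. Suppose that there are a real $\lambda$ with $\sigma/L\le|\lambda|\le L\sigma$ and a projector $\Pi$ of rank at most one such that
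\begin{itemize}
\item[(H1)] $\cB\Pi=\Pi\cB=\lambda\Pi$, $\|\Pi\|\le L$, and $\|\cB^{-1}(I-\Pi)\|\le L$;
\item[(H2)] for each $k\ge3$, some $\psi_k\in\mathbb{P}_k^1$ has $|\psi_k(\lambda)|\le L$ and $\|\cB^2\psi_k(\cB)(I-\Pi)\|\le L\zeta^k$;
\item[(H3)] $\|\Pi\V{r}_0\|\le L(\eta+\delta)\|\V{r}_0\|$, and $\|\V{y}\|_*\le L\eta\|\V{y}\|$ for $\V{y}$ in the range of $\Pi$.
\end{itemize}
Then \eqref{E1}--\eqref{E4} hold for $k\ge4$, with $C$ depending only on $L$ and $\zeta$.
\end{lem}

\begin{proof}
\emph{The residual.} Let $\Gamma=\min\{\|\V{r}_0\|,\|\er_0\|\}$. Suppose $\psi\in\mathbb{P}_{k-1}^1$ and $\|\cB^2\psi(\cB)(I-\Pi)\|\le\epsilon$. By (H1), $\|\cB^j\psi(\cB)(I-\Pi)\|\le L^2\epsilon$ for $j=0,1,2$. Since $\V{r}_0=\cB\er_0$, we get $\|\cB^j\psi(\cB)(I-\Pi)\V{r}_0\|\le L^2\epsilon\Gamma$ for $j=0,1$. Comparing $\varphi_k$ with $\psi$ and with $(1-z/\lambda)\psi$ gives
\begin{equation}
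\|\V{r}_k\|\le\min\Big\{C\epsilon\Gamma+|\psi(\lambda)|\,\|\Pi\V{r}_0\|,\ \frac{C\epsilon\Gamma}\sigma\Big\}.
\label{basic}
\end{equation}
With $\psi=\psi_{k-1}$ this implies
\[
\|\V{r}_k\|\le C\Big(\zeta^k\Gamma+\min\Big\{\|\Pi\V{r}_0\|,\ \frac{\zeta^k\Gamma}\sigma\Big\}\Big).
\]
Now (H3) gives \eqref{E1}. Estimate \eqref{E2} follows from \eqref{E1}, $\min\{x,y\}\le x^{2/3}y^{1/3}$, and $\eta^2\le\sigma$. Estimate \eqref{E3} follows from $\|\Pi\V{r}_0\|=|\lambda|\,\|\Pi\er_0\|\le C\sigma\|\er_0\|$ and $\min\{x,y\}\le\sqrt{xy}$.

\emph{The error along the eigenvector.} We claim that
\begin{equation}
\|\Pi\er_k\|\le C\|\er_0\| .
\label{stable}
\end{equation}
If $k|\lambda|\ge1$, then \eqref{E3} gives $\|\Pi\er_k\|=\|\Pi\V{r}_k\|/|\lambda|\le Ck\zeta^{k/2}\|\er_0\|\le C\|\er_0\|$. So suppose that $k|\lambda|<1$ and $\V{r}_k\ne\V{0}$. As $\Pi\er_k=\varphi_k(\lambda)\Pi\er_0$, it is enough to bound $\varphi_k(\lambda)$. We use the known description of the roots of $\varphi_k$ as harmonic Ritz values \cite{GR}, in the following form.

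The vectors $\cB\V{r}_0,\dots,\cB^k\V{r}_0$ are independent, since otherwise $\V{r}_k=\V{0}$. Let $Q$ be the orthogonal projector onto their span $\mathcal{K}$, and let $\Lambda=Q\cB^{-1}|_{\mathcal{K}}$. Write $\varphi_k(z)=1+\sum_{j=1}^kf_jz^j$. Then $\Lambda\cB^j\V{r}_0=\cB^{j-1}\V{r}_0$ for $2\le j\le k$, and
\[
\Lambda\cB\V{r}_0=Q\V{r}_0=\V{r}_0-\V{r}_k=-\sum_{j=1}^kf_j\cB^j\V{r}_0 .
\]
Thus $\Lambda$ is represented by a companion matrix, and $\varphi_k(z)=\det(I-z\Lambda)$. On $\mathcal{K}$ we have
\[
I-\lambda\Lambda=\big(I-\lambda Q\cB^{-1}(I-\Pi)\big)-Q\Pi .
\]
The first term has norm at most $1+L|\lambda|$. The second has rank at most one and norm at most $L$. Hence the largest singular value of $I-\lambda\Lambda$ is at most $1+L|\lambda|+L$, and all the others are at most $1+L|\lambda|$. It follows that
\[
|\varphi_k(\lambda)|\le(1+L)(1+L|\lambda|)^k\le(1+L)\exp(L),
\]
which proves \eqref{stable}.

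\emph{The seminorm of the error.} By (H1) and (H3), $\|\er_k\|_*\le L\|\V{r}_k\|+L\eta\|\Pi\er_k\|$. By \eqref{E3} and \eqref{stable},
\[
\eta^2\|\Pi\er_k\|^2\le L|\lambda|\,\|\Pi\er_k\|^2=L\|\Pi\V{r}_k\|\,\|\Pi\er_k\|\le C\zeta^{k/2}\|\er_0\|^2 .
\]
These two bounds and \eqref{E3} give \eqref{E4}.
\end{proof}

The last lemma supplies the initial residuals for Section~\ref{SEC:lower}. Its weights are those of Greenbaum's construction of worst-case vectors for symmetric matrices \cite{Greenbaum}; see also \cite{LT}. We add an interpolation node at $\lambda$ and control the component along $\V{v}_1$.

\begin{lem}
\label{lem:lower}
Let $H$ be symmetric, with $H\V{w}=\lambda\V{w}$ and $|\V{w}|=1$. Assume $|z|\ge a'\ge2|\lambda|>0$ on the spectrum $\Sigma$ of $H$ on $\V{w}^\perp$. Let $\V{v}_1$ be a unit vector whose angle with $\V{w}$ has sine $s>0$, and suppose that $\varepsilon_k$ in \eqref{eps} is positive. Then there is a $\V{y}\perp\V{w}$, with $1\le|\V{y}|\le2$ and $s\le\V{v}_1^T\V{y}\le2s$, such that every $\varphi\in\mathbb{P}_k^1$ satisfies
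\begin{equation}
|\varphi(H)\V{y}|\ge\varepsilon_k,\qquad
1\le\Big(1-\frac{|\lambda|}{a'}\Big)^{-k-1}|\varphi(\lambda)|+\frac{2|\lambda|}{a'\varepsilon_k}|\varphi(H)\V{y}| .
\label{lagrange}
\end{equation}
\end{lem}

\begin{proof}
Since $\varepsilon_k>0$, the set $\Sigma$ has at least $k+1$ points. By Helly's theorem in the $k$-dimensional affine space $\mathbb{P}_k^1$, the value \eqref{eps} is unchanged when $\Sigma$ is replaced by a suitable subset of $k+1$ distinct points $z_0,\dots,z_k$. Let $\ell_j$ be the Lagrange basis for these points. The only constraint on the values $\varphi(z_j)$ is $\sum_j\ell_j(0)\varphi(z_j)=1$, so $\varepsilon_k=1/\sum_j|\ell_j(0)|$. The weights $\omega_j=\varepsilon_k|\ell_j(0)|$ therefore sum to one.

Let $\V{z}=\V{v}_1-(\V{v}_1^T\V{w})\V{w}$, so that $|\V{z}|=s$. Choose unit eigenvectors $\V{w}_j$ for $z_j$ with $\V{w}_j^T\V{z}\ge0$, and put
\[
\V{y}=\sum_{j=0}^k\sqrt{\omega_j}\,\V{w}_j+\frac{\V{z}}s .
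\]
This is the sum of two unit vectors in $\V{w}^\perp$ with nonnegative inner product. The stated bounds on $|\V{y}|$ and on $\V{v}_1^T\V{y}=\V{z}^T\V{y}$ follow. Since $\V{w}_j^T\V{y}\ge\sqrt{\omega_j}$,
\begin{equation}
|\varphi(H)\V{y}|\ge\Big(\sum_j\omega_j\varphi(z_j)^2\Big)^{1/2}\ge\varepsilon_k\sum_j|\ell_j(0)\varphi(z_j)|\ge\varepsilon_k .
\label{weights}
\end{equation}
Interpolating $\varphi$ at $\lambda,z_0,\dots,z_k$ and evaluating at the origin gives
\[
1=\varphi(\lambda)\prod_{j=0}^k\frac{z_j}{z_j-\lambda}-\sum_{j=0}^k\frac\lambda{z_j-\lambda}\,\ell_j(0)\varphi(z_j).
\]
The second inequality in \eqref{lagrange} now follows from \eqref{weights}, $|z_j/(z_j-\lambda)|\le(1-|\lambda|/a')^{-1}$, and $|z_j-\lambda|\ge a'/2$.
\end{proof}

\end{document}
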